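\documentclass{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{\bf A short proof of the characterization of Student's $t$-distribution
by regressions of centered order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Yanev and Ahsanullah characterized the $t_\nu$-distribution, among
absolutely continuous laws with finite variance, by the equality of two
quadratic regressions of order statistics. We prove this for observations
centered at their mean and every real $\nu>2$. Both implications come from one
short chain of equivalences, in which the density is never differentiated. For
$\nu=3$ the centering may be omitted. For $\nu\ne3$ it is necessary: we show
that the uncentered statement, which is the one originally printed, fails in
both directions. A direct proof of the companion characterization of the
$Q$-family, for laws with finite mean, is included.
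\end{abstract}

\section{Discussion of the Results}

Student's distribution with $\nu>0$ degrees of freedom, or
$t_\nu$-distribution, has a probability density function (pdf) proportional to
\[
\left(1+\frac{x^2}{\nu}\right)^{-(\nu+1)/2},\qquad -\infty<x<\infty .
\]
We write $F_\nu$ for its cumulative distribution function (cdf). For $\nu>2$
its mean is $0$ and its variance is $\nu/(\nu-2)$.

Throughout, $X,X_1,\ldots,X_n$ are independent with a common absolutely
continuous cdf $F$, pdf $f$ and quantile function
$Q(u)=\inf\{x:F(x)\ge u\}$. The order statistics are
$X_{1:n}\le\cdots\le X_{n:n}$. The integers $n\ge3$ and $2\le k\le n-1$ are
fixed but arbitrary. A regression identity is required to hold only for almost
every value of the conditioning variable.

Characterizations by such identities were given for $t_2$ by Nevzorov et al.\
\cite{NBA03} and for $t_3$ by Akhundov and Nevzorov \cite{AN10}. Yanev and
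Ahsanullah \cite{YA} extended them in two theorems. The first concerns the
$Q$-family of Akhundov et al.\ \cite{ABN04}, whose quantile functions are
\begin{equation}\label{family}
Q_\lambda(u)=\frac{c\,(u-\lambda)}{\lambda(1-\lambda)\,u^{1-\lambda}(1-u)^{\lambda}}+d,
\qquad 0<u<1,
\end{equation}
with $0<\lambda<1$, $c>0$ and real $d$.

\medskip
\noindent{\bf Theorem 1 ($Q$-family)}\ {\it Let $E|X|<\infty$ and
$0<\lambda<1$. Then $Q$ has the form (\ref{family}) for some $c>0$ and $d$ if
and only if
\begin{equation}\label{rel1}
\begin{split}
&\lambda\,E\Big[\frac1{k-1}\sum_{i=1}^{k-1}(X_{k:n}-X_{i:n})\ \Big|\ X_{k:n}=x\Big]\\
&\qquad=(1-\lambda)\,E\Big[\frac1{n-k}\sum_{j=k+1}^{n}(X_{j:n}-X_{k:n})\ \Big|\ X_{k:n}=x\Big].
\end{split}
\end{equation}}

The quantile function of $t_2$ is $(2u-1)/\sqrt{2u(1-u)}$, so $\lambda=1/2$
characterizes $t_2$ up to location and scale. We claim no novelty for
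Theorem~1 or for treating it through quantiles. Once the Lemma of Section~2 is
applied, it is a case of a formula of Weso{\l}owski and Gupta \cite{WG01}, as
recounted in \cite[Remark 3.1]{LSW}. We include a derivation so that both
theorems of \cite{YA} are proved here from first principles.

Our main subject is the second theorem, which we state in corrected form.

\medskip
\noindent{\bf Theorem 2 ($t_\nu$-distribution)}\ {\it Let $EX^2<\infty$, let
$\nu>2$ be real, and put $Y_{i:n}=X_{i:n}-EX$. Then
\begin{equation}\label{student}
F(x)=F_\nu\Big(\frac{x-\mu}{\sigma}\Big)\qquad\mbox{for some real $\mu$ and some $\sigma>0$}
\end{equation}
if and only if
\begin{equation}\label{rel2}
\begin{split}
&E\Big[\frac1{k-1}\sum_{i=1}^{k-1}\Big(\frac{\nu-1}{2}Y_{k:n}-(\nu-2)Y_{i:n}\Big)^2\ \Big|\ Y_{k:n}=x\Big]\\
&\qquad=E\Big[\frac1{n-k}\sum_{j=k+1}^{n}\Big((\nu-2)Y_{j:n}-\frac{\nu-1}{2}Y_{k:n}\Big)^2\ \Big|\ Y_{k:n}=x\Big].
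\end{split}
\end{equation}
If $\nu=3$ or $EX=0$, then $Y$ may be replaced by $X$ throughout
(\ref{rel2}).}

\medskip
In \cite{YA} the theorem is stated for integers $\nu\ge3$, with $X$ in place
of $Y$ and no condition on the mean. The proof there takes $EX=0$ and then
appeals to a linear transformation. However, the uncentered relation is not
invariant under shifts unless $\nu=3$, so what that argument yields is the
centered statement above. The printed statement is false for every $\nu\ge4$.

\medskip
\noindent{\bf Proposition (centering is necessary)}\ {\it Let $\nu>2$,
$\nu\ne3$, and consider (\ref{rel2}) with $X$ in place of $Y$.

(a) This relation fails for every law (\ref{student}) with $\mu\neq0$.

(b) It holds for the shifted Pareto law $F(x)=1-(x+b)^{-\nu}$, $x\ge1-b$,
where $b=(\nu-1)/(\nu-3)$. This law has finite variance.}

\medskip
By (a), the last sentence of Theorem~2 covers every $t_\nu$ law that satisfies
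the printed relation.

\medskip
\noindent{\bf Remarks}\ (i) The proof in \cite{YA} evaluates the regressions
by binomial sums, differentiates the resulting equation, shows that $f'$
exists, differentiates again and solves for $f$. The converse is a separate
verification, left to the reader. Below, the relation is recognized as the
vanishing of the tail integrals of one function $g$, and $g$ is, up to an
explicit factor, an exact derivative. Every step is reversible, so there is no
converse to check, and no smoothness of $f$ has to be established.

(ii) The equation $g=0$ appears, differently scaled, as an intermediate step
in \cite{YA}. It says that the Stein kernel of $X$ is $(1+x^2)/(\nu-1)$. The
link between quadratic Stein kernels and Pearson laws is classical (Stein
\cite{S86}; see also Ley et al.\ \cite{LRS}). In that language, our proof
identifies (\ref{rel2}) with Stein's identity for the test functions
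$t\mapsto\max(t-x,0)$. No result from that theory is used.

(iii) Wang \cite{W11} studies a relation of the same form for $n=3$, and
obtains $t_\nu$ with $\nu>2$ as well as the normal law. We know that paper
only from its abstract. All statements here about \cite{YA} refer to its arXiv
version.

\section{Proofs}

The order statistics enter only through the following standard fact.

\medskip
\noindent{\bf Lemma}\ {\it The laws of $X_{k:n}$ and $X$ have the same null
sets. If $h$ is a Borel function with $E|h(X)|<\infty$, then, given
$X_{k:n}=x$, the averages
\[
\frac1{k-1}\sum_{i=1}^{k-1}h(X_{i:n})\qquad\mbox{and}\qquad
\frac1{n-k}\sum_{j=k+1}^{n}h(X_{j:n})
\]
have means $E[h(X)\mid X<x]$ and $E[h(X)\mid X>x]$, respectively.}

\medskip
\noindent{\bf Proof.}\ Relabeling the sample does not change the order
statistics, so we may condition on $X_1,\ldots,X_{k-1}<X_k<X_{k+1},\ldots,X_n$.
Then $X_{k:n}=X_k$, and the joint pdf is proportional to
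\[
f(x_k)\prod_{i<k}f(x_i){\bf 1}\{x_i<x_k\}\prod_{j>k}f(x_j){\bf 1}\{x_j>x_k\}.
\]
Hence $X_k$ has a pdf proportional to $F^{k-1}(1-F)^{n-k}f$. Given $X_k=x$,
each $X_i$ with $i<k$ has the law of $X$ given $X<x$, and each $X_j$ with
$j>k$ has the law of $X$ given $X>x$. The two sums do not depend on the order
of their terms. \hfill$\square$

\medskip
By linearity, the Lemma also applies to a quadratic $h$ whose coefficients
depend on $x$, provided $EX^2<\infty$. All functions differentiated below are
locally absolutely continuous. Derivatives, and equations involving them or
$f$, are understood almost everywhere (a.e.).

\subsection{Proof of Theorem 1}

Both conditions are invariant under shifts, so let $EX=0$. Put
\[
a(u)=\int_u^1Q(v)\,dv=-\int_0^uQ(v)\,dv,\qquad w(u)=u^\lambda(1-u)^{1-\lambda}.
\]
By the Lemma, (\ref{rel1}) says that
$x=\lambda E[X\mid X<x]+(1-\lambda)E[X\mid X>x]$ for $F$-almost every $x$.
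Now $Q$ is strictly increasing and carries the uniform law to $F$. With
$x=Q(u)$ the condition therefore becomes
\[
Q(u)=\Big(\frac{1-\lambda}{1-u}-\frac{\lambda}{u}\Big)a(u)
=-\frac{w'(u)}{w(u)}\,a(u)\qquad\mbox{a.e.}
\]
Since $Q=-a'$, this says that $(a/w)'=0$, that is, $a=Cw$ for a constant $C$.
As $a(1)=w(1)=0$, that is equivalent to
\[
Q(u)=-Cw'(u)=\frac{C\,(u-\lambda)}{u^{1-\lambda}(1-u)^{\lambda}} .
\]
Here equality a.e.\ means equality everywhere, because $Q$ is left-continuous,
and $C>0$ because $Q$ is increasing. Finally, $\int_0^1w'=0$, so the law
(\ref{family}) has mean $d$. The functions just found are thus exactly those
in (\ref{family}) with mean zero. \hfill$\square$

\subsection{Proof of Theorem 2}

Both conditions are invariant under changes of location and scale, so let
$EX=0$ and $EX^2=1/(\nu-2)$. Then (\ref{student}) says that $f$ is
proportional to $(1+x^2)^{-(\nu+1)/2}$.

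Put $h_x(t)=\big((\nu-2)t-\frac{\nu-1}{2}x\big)^2$. By the Lemma, (\ref{rel2})
says that $h_x(X)$ has the same mean given $X<x$ as given $X>x$. Equivalently,
its mean given $X>x$ is its overall mean. Since
\begin{equation}\label{centered}
h_x(t)-Eh_x(X)=(\nu-2)\big[(\nu-1)\,t(t-x)-(1+t^2)\big],
\end{equation}
relation (\ref{rel2}) holds if and only if
\[
D(x)=\int_x^\infty\big[(\nu-1)\,t(t-x)-(1+t^2)\big]f(t)\,dt
\]
vanishes for $F$-almost every $x$.

In that case $D$ vanishes for all $x$. Indeed, by continuity it vanishes on
the support of $F$. On a bounded gap of the support it is affine and is zero
at both ends. On an unbounded gap the integral covers none or all of the mass,
and so is zero by (\ref{centered}).

Now put
\[
A(x)=\int_x^\infty tf(t)\,dt,\qquad g(x)=(\nu-1)A(x)-(1+x^2)f(x).
\]
Writing $t-x=\int_x^t ds$ and using Fubini's theorem (recall that
$EX^2<\infty$) gives the first identity below. The product rule with $A'=-xf$
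gives the second:
\[
D(x)=\int_x^\infty g(s)\,ds,\qquad
\Big[(1+x^2)^{(\nu-1)/2}A(x)\Big]'=x\,(1+x^2)^{(\nu-3)/2}\,g(x).
\]
Consequently,
\begin{align*}
(\ref{rel2})&\iff D\equiv0\iff g=0\ \mbox{a.e.}\\
&\iff A(x)=C\,(1+x^2)^{-(\nu-1)/2}\ \mbox{for some constant $C$}\\
&\iff f(x)=(\nu-1)\,C\,(1+x^2)^{-(\nu+1)/2}\ \mbox{a.e., for some constant $C$.}
\end{align*}
The last equivalence holds because $A'=-xf$ and both sides of the equation for
$A$ vanish at $+\infty$. The last line is (\ref{student}).

The final assertion is trivial for $EX=0$. For $\nu=3$ it holds because the
squared terms in (\ref{rel2}) are then differences of order statistics.
\hfill$\square$

\subsection{Proof of the Proposition}

With $h_x$ as above, the Lemma turns the uncentered relation into
\begin{equation}\label{raw}
E[h_x(X)\mid X<x]=E[h_x(X)\mid X>x]\qquad\mbox{for $F$-almost every $x$.}
\end{equation}

(a) Both sides are continuous in $x$ and $F$ has full support, so it suffices
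to show that they differ at $x=\mu$. The variable $Z=X-\mu$ is symmetric, and
$h_\mu(X)=\big((\nu-2)Z+\frac{\nu-3}{2}\mu\big)^2$. The right side of
(\ref{raw}) minus the left side is therefore
$2(\nu-2)(\nu-3)\,\mu\,E|Z|\ne0$.

(b) Write $X=W-b$, where $P(W>s)=s^{-\nu}$ for $s\ge1$. Then $EW=\nu/(\nu-1)$
and $EW^2=\nu/(\nu-2)$. Fix $y=x+b>1$. Given $X>x$, the variable $X$ is
distributed as $yW-b$. By the choice of $b$,
\begin{align*}
Eh_x(sW-b)&=E\Big((\nu-2)sW-\frac{\nu-1}{2}(y+1)\Big)^2\\
&=\nu(\nu-2)\,s(s-1-y)+\frac{(\nu-1)^2(y+1)^2}{4}.
\end{align*}
This takes the same value at $s=y$ and at $s=1$. Hence
$E[h_x(X)\mid X>x]=Eh_x(X)$, which gives (\ref{raw}). \hfill$\square$

\end{document}
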